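# The Cost of Oversolving in an Inexact Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forcing terms of Eisenstat and Walker were designed to save linear iterations far from a solution, but their analysis is local. We ask how much they save. Let $F$ be strongly monotone with a bounded, Lipschitz continuous Jacobian, let $\kappa$ be its condition number, and let $h$ be the Kantorovich number at the starting point. We consider Newton–GMRES($m$), $m\ge2$, in exact arithmetic, with backtracking based on the achieved linear residual. With the safeguarded Choice 1, or Choice 2 with $\gamma=1$, and no cap on the forcing terms, $\|F\|$ is reduced by a factor $\epsilon$ in $O(1+h+\log\log(1/\epsilon))$ steps and $O(h+\kappa\log(1/\epsilon))$ GMRES iterations in all. In contrast, for large $\kappa$ and $h$, every deterministic choice that stays below a fixed $\eta_{\max}<1$ needs $\Omega(\kappa h)$ iterations on some high-dimensional problem of this class. Thus nonlinearity and ill-conditioning add in the first case and multiply in the second. Upper bounds are also given for MINRES and, with uniform nonsingularity in place of monotonicity, for LSQR.

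**Key words.** forcing terms, oversolving, inexact Newton methods, backtracking, GMRES, LSQR, worst-case complexity

**AMS subject classifications.** 65H10, 65F10, 65Y20

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be differentiable, and suppose that there are $\lambda,\mu>0$ and $\kappa\ge1$ such that, in the Euclidean norm,

$$\|F'(x)-F'(y)\|\le\lambda\|x-y\|,\qquad \|F'(x)\|\le\kappa\mu \tag{1.1}$$

for all $x,y$. We consider three cases, each pairing a condition on $A=F'(x)$, for all $x$, with a linear solver.

- **(G)** $v^TAv\ge\mu\|v\|^2$ for all $v$. The solver is GMRES($m$) [14], $2\le m\le\infty$.
- **(S)** $A$ is as in (G) and symmetric. The solver is unrestarted GMRES, i.e., MINRES.
- **(L)** $\|Av\|\ge\mu\|v\|$ for all $v$. The solver is LSQR [12].

Arithmetic is exact, and the solver is always started from zero. The equation $F(x)=0$ is solved by the following form of the backtracking method of Eisenstat and Walker [6].

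> **Algorithm INB.** Let $x_0$, $\epsilon\in(0,1/3]$, $t\in(0,1)$, and $0<\theta_{\min}<\theta_{\max}<1$ be given. For $k=0,1,\dots$, until $\|F(x_k)\|\le\epsilon\|F(x_0)\|$:
>
> 1. Choose a forcing term $\eta_k\in(0,1)$.
> 2. Let $s_k$ be the first iterate of the solver with $\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|$.
> 3. Set $\hat\eta_k=\|F(x_k)+F'(x_k)s_k\|/\|F(x_k)\|$.
> 4. While $\|F(x_k+s_k)\|>[1-t(1-\hat\eta_k)]\|F(x_k)\|$, choose $\theta\in[\theta_{\min},\theta_{\max}]$ and update $s_k\leftarrow\theta s_k$, $\hat\eta_k\leftarrow1-\theta(1-\hat\eta_k)$.
> 5. Set $x_{k+1}=x_k+s_k$.

Note that the loop starts from the accuracy achieved, rather than the accuracy requested. The formulation in [6] permits this, and our upper bounds use it. Our lower bound holds with either convention.

Let $N$ be the number of steps and $W$ the total number of linear iterations. Set

$$h\equiv\lambda\|F(x_0)\|/\mu^2,\qquad \ell\equiv\log(1/\epsilon).$$

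The effect of the forcing terms on local convergence was determined by Dembo, Eisenstat, and Steihaug [3]. Eisenstat and Walker [5] proposed choices that are also meant to avoid *oversolving*, the purchase of linear accuracy that the nonlinearity of $F$ renders useless. They proved fast local convergence and showed the savings by experiment. Our question is whether the savings can be proved, and which features of the choices produce them.

Global estimates for damped inexact Newton methods are found in Bank and Rose [1] and Kaporin and Axelsson [8]. For exact damped steps, $N=O(1+h+\log\ell)$ is known; see Polyak and Tremba [13]. Inner iterations were counted near a solution by Sherman [15] and by Idema, Lahaye, and Vuik [7].

Global counts of matrix–vector products exist for other methods; see Lim and Roosta [9] and Marumo, Okuno, and Takeda [10]. The closest work is that of Yudin and Gasnikov [18, §7.4], who state a bound $O(\kappa h)$ for the global phase of a regularized Gauss–Newton method under the condition in (L). Their cost per step decreases as the regularization grows, an effect that Theorem 2.3 obtains from the forcing terms alone. We know of no earlier global bound on $W$ for the choices of [5], or of a lower bound that separates them from other choices.

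In §2, we show that uncapped versions of these choices retain the bound on $N$ for exact steps, and give $W=O(h+\kappa\ell)$ in case (G). In §3, we show that deterministic forcing terms bounded away from one cost $\Omega(\kappa h)$ in the worst case. Conclusions are drawn in §4.

**Preliminaries.** Let $M$ have positive definite symmetric part, let $b\ne0$, and set $\mathcal K_i\equiv\operatorname{span}\{b,\dots,M^{i-1}b\}$. The Galerkin iterate $y_i\in\mathcal K_i$ is defined by $b-My_i\perp\mathcal K_i$, with $y_0=0$. The first lemma is known from residual smoothing; see Walker [17].

**Lemma 1.1.** *The $j$th GMRES iterate for $My=b$, with residual $r$, is a convex combination of $y_0,\dots,y_j$ in which $y_0$ has weight $\|r\|^2/\|b\|^2$.*

*Proof.* The vectors $r_i\equiv b-My_i\in\mathcal K_{i+1}$ are mutually orthogonal. If some $r_i=0$ with $i\le j$, then $r=0$ and the iterate is the first such $y_i$. Otherwise, the affine hull of $r_0,\dots,r_j$ is $b-M\mathcal K_j$. Minimizing $\sum c_i^2\|r_i\|^2$ subject to $\sum c_i=1$ gives $c_i=\|r\|^2/\|r_i\|^2$. □

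Part (a) of the next lemma is the key to the upper bounds. It says that an iterate that reduces the linear residual only slightly is proportionally short. Orthogonality of the residual alone would give a bound proportional to the square root of the reduction, which is not enough.

**Lemma 1.2.** *In each of the three cases, let $s$ be an iterate of the solver for $As=b$, and let $r=b-As$.*

*(a) $\mu\|s\|\le2(\|b\|-\|r\|)$.*

*(b) If $Av=A^Tv=\mu v$, then $v^Tr=\rho\,v^Tb$ for some $\rho\in[0,1]$.*

*Proof.* For unrestarted GMRES, take $M=A$. Then $\mu\|y_i\|^2\le y_i^TAy_i=y_i^Tb$, so $\mu\|y_i\|\le\|b\|$. Since $y_0=0$, Lemma 1.1 gives

$$\mu\|s\|\le\left(1-\frac{\|r\|^2}{\|b\|^2}\right)\|b\|\le2(\|b\|-\|r\|).$$

With restarts, add these inequalities over the cycles.

An LSQR iterate is $A^Ty$, where $y$ is a GMRES iterate for $M=AA^T$. Here $\|A^Ty_i\|^2=y_i^Tb\le\|A^Ty_i\|\,\|b\|/\mu$, and (a) follows in the same way.

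For (b), let $\mu'=\mu$ if $M=A$ and $\mu'=\mu^2$ if $M=AA^T$, so that $M^Tv=\mu'v$. Recall that $r_i=\pi_i(M)b$, where $\pi_i(z)=\prod(1-z/\vartheta)$ and $\vartheta$ runs over the eigenvalues of the compression of $M$ to $\mathcal K_i$. These have real part at least $\mu'$, and the nonreal ones occur in conjugate pairs. Hence $v^Tr_i=\pi_i(\mu')\,v^Tb$ with $\pi_i(\mu')\in[0,1]$. This property is preserved by convex combinations and by restarts. □

**Lemma 1.3.** *Let $\eta\in(0,1)$ and $d=\log(1/\eta)$. The number of iterations needed to obtain $\|r\|\le\eta\|b\|$ is at most $2+15\kappa d$ in case (G), $1+\sqrt\kappa\,(d+\sqrt d)$ in case (S), and $1+\kappa(d+\sqrt d)$ in case (L).*

*Proof.* In case (G), we use the standard extragradient estimate; cf. Tseng [16]. Set $\tau=1/(2\kappa\mu)$, $P=I-\tau A+\tau^2A^2$, and $y=v-\tau Av$. Then

$$\begin{aligned}\|Pv\|^2&=\|v\|^2-2\tau y^TAy+\tau^2\|A(v-y)\|^2-\|v-y\|^2\\&\le\|v\|^2-\frac1\kappa\|y\|^2-\frac34\|v-y\|^2\le\left(1-\frac1{\kappa+4/3}\right)\|v\|^2.\end{aligned}$$

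The last step uses $\|v\|\le\|y\|+\|v-y\|$ and the Cauchy–Schwarz inequality. Thus $\|P\|\le\exp(-1/(5\kappa))$.

A cycle of $i$ iterations does at least as well as $P^{\lfloor i/2\rfloor}$. Since $m\ge2$, the relative residual after $j$ iterations is at most $\|P\|^{(j-1)/3}$, and the first bound follows.

In the other cases, the Chebyshev estimate bounds the relative residual by $1/\cosh(2j/\sqrt\kappa)$ and $1/\cosh(2j/\kappa)$, respectively. Now use $\operatorname{arccosh}(\exp d)\le d+\sqrt{2d}$. □

From now on, $s_k$ and $\hat\eta_k$ denote the values on leaving the while-loop, and

$$f_k\equiv\|F(x_k)\|,\qquad h_k\equiv\lambda f_k/\mu^2,\qquad q_k\equiv f_{k+1}/f_k,\qquad u_k\equiv1-\hat\eta_k.$$

**Lemma 1.4.** *The while-loop terminates, with $\|F(x_k)+F'(x_k)s_k\|\le\hat\eta_kf_k$ and*

$$\|F(x_{k+1})-F(x_k)-F'(x_k)s_k\|\le2h_ku_k^2f_k, \tag{1.2}$$

$$q_k\le\min\{1-tu_k,\ 1-u_k+2h_ku_k^2\}, \tag{1.3}$$

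$$u_k\ge\min\{1-\eta_k,\ \theta_{\min}(1-t)/(2h_k)\}. \tag{1.4}$$

*Proof.* Let $s$ and $u$ be the current values of $s_k$ and $1-\hat\eta_k$ in the loop. By convexity, the linear residual norm is at most $(1-u)f_k$. By Lemma 1.2(a), $\mu\|s\|\le2uf_k$ initially, and each update preserves this inequality.

The error of the linear model is therefore at most $\lambda\|s\|^2/2\le2h_ku^2f_k$. In particular, $s$ is accepted whenever $2h_ku\le1-t$. All of the assertions follow. □

## 2. Choices for which the costs add.

Let $\eta_0\in(0,1)$ and $\eta_{\max}\in(0,1]$ be given. The value $\eta_{\max}=1$ means that there is no cap. The two choices of [5] that we study are the following, for $k\ge1$.

*Choice 1, safeguarded:*

$$\eta_k=\min\{\eta_{\max},\max\{\zeta_k,\hat\eta_{k-1}^2\}\},\qquad \zeta_k\equiv\frac{\big|f_k-\|F(x_{k-1})+F'(x_{k-1})s_{k-1}\|\big|}{f_{k-1}}.$$

*Choice 2:* Given $\gamma\in(0,1]$,

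$$\eta_k=\min\{\eta_{\max},\gamma q_{k-1}^2\}.$$

The safeguard in Choice 1 uses the previous forcing term as updated by backtracking. Set $\omega\equiv\log(1/\min\{\gamma,\eta_{\max}\})$, with $\gamma=1$ for Choice 1. Thus $\omega=0$ exactly when $\gamma=1$ and there is no cap.

In this section, $C$ denotes constants that depend only on $t$, $\theta_{\min}$, and $\eta_0$.

**Lemma 2.1.** *For either choice and $k+1<N$,*

$$\exp(-\omega)\,q_k^{4/t}\le\eta_{k+1}\le\max\{q_k^2,\hat\eta_k^2,\zeta_{k+1}\}\le1-tu_k. \tag{2.1}$$

*In particular, $\eta_{k+1}\in(0,1)$ even without a cap.*

*Proof.* The upper bounds follow from $\zeta_{k+1}\le\max\{q_k,\hat\eta_k\}$ and (1.3). The lower bound is clear for Choice 2.

For Choice 1, set $y=\max\{\zeta_{k+1},\hat\eta_k^2\}$. It suffices to show that $q_k\le y^{t/4}$. If $y\le1/16$, then

$$q_k\le\hat\eta_k+\zeta_{k+1}\le2\sqrt y\le y^{1/4}.$$

If $y>1/16$, then $q_k\le1-t(1-\sqrt y)\le y^{t/4}$, because $1-z\ge\frac12\log(1/z)$ on $[1/4,1]$. □

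**Theorem 2.2.** *In each of the three cases, Algorithm INB with either choice terminates from every $x_0$, and*

$$N\le C(1+h+\log\ell).$$

*In case (G), $W\le C[(1+\kappa\omega)N+\kappa\ell]$. In particular, if $\omega=0$, then*

$$W\le C(h+\kappa\ell). \tag{2.2}$$

*Remark:* The proof uses only (2.1). It therefore also covers Choice 2 with the safeguard of [5], applied to $\hat\eta_{k-1}$. Neither choice requires knowledge of $\lambda$, $\mu$, or $\kappa$.

*Proof.* Set $c\equiv\theta_{\min}(1-t)/8$ and $w_k\equiv c/(1+h_k)$. The sequence $w_k$ is nondecreasing. We first show that needlessly cautious steps grow geometrically:

$$u_{k+1}\ge\min\{\tfrac54u_k,\ tw_k\},\qquad k+1<N. \tag{2.3}$$

By (1.4), it suffices to prove this bound for $1-\eta_{k+1}$. If $u_k\ge w_k$, it follows from (2.1). If $u_k<w_k$, then $u_k\le1/8$ and $h_ku_k\le1/8$. By (1.2) and (1.3), we then have $\zeta_{k+1}\le u_k/4$ and $\max\{q_k,\hat\eta_k\}\le1-3u_k/4$. So (2.1) gives $\eta_{k+1}\le1-5u_k/4$, as required.

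Call step $k$ *long* if $k\ge1$ and $u_k\ge tw_{k-1}$, and *short* otherwise. Set $v_0=\min\{u_0,tw_0\}$ and $v_k=\min\{u_k,tw_{k-1}\}$ for $k\ge1$. By (2.3), $v_k\ge v_{k-1}$, and $v_k\ge\frac54v_{k-1}$ if $k\ge1$ is short. Since $v_k\le1$ and $v_0\ge\min\{1-\eta_0,tc/(1+h)\}$,

$$\text{there are at most }C\log(2+h)\text{ short steps.} \tag{2.4}$$

For a long step, (1.3) gives

$$a_k\equiv1-\frac{h_{k+1}}{h_{k-1}}\ge1-q_k\ge\frac{t^2c}{1+h_{k-1}}. \tag{2.5}$$

Set $y_*=1-tc/2$, fix $\rho\in(0,c]$ with $1+2\rho\le y_*^{-1/3}$, and set $h_*=\rho y_*^2$. Let $\Phi(z)=z+\log z$. If step $k$ is long and $h_{k+1}\ge h_*$, then

$$\Phi(h_{k-1})-\Phi(h_{k+1})\ge(1+h_{k-1})a_k\ge t^2c.$$

By telescoping, there are at most $C(1+h)$ such steps. Together with (2.4), this shows that either $N\le C(1+h)$, or there is a long step $k_0\le C(1+h)$ with $h_{k_0-1}\le h_*$. In the latter case,

$$\hat\eta_k\le y,\qquad h_k\le\rho y^2 \tag{2.6}$$

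holds with $k=k_0$ and $y=y_*$.

Suppose that (2.6) holds for some $k<N$ and $y\le y_*$. Then (1.3) gives $q_k\le y(1+2\rho)\le y^{2/3}$, and so $h_{k+1}\le\rho y^{8/3}$. If $k+1<N$, then (1.4), (2.1), and (1.2) give

$$\hat\eta_{k+1}\le\eta_{k+1}\le\max\{y^{4/3},y^2,2\rho y^2\}=y^{4/3}.$$

Thus (2.6) holds for $k+1$ with $y^{4/3}$ in place of $y$. It follows that $q_{k_0+j}\le y_*^{(2/3)(4/3)^j}$ as long as the algorithm continues. It therefore stops within $C(1+\log\ell)$ further steps, which proves the bound on $N$.

Finally, set $d_k\equiv\log(1/\eta_k)$ and $g_k\equiv\log(1/q_k)$. By (2.1) and the definition of $N$,

$$d_{k+1}\le\omega+\frac4t\,g_k,\qquad \sum_{k=0}^{N-2}g_k=\log\frac{f_0}{f_{N-1}}<\ell. \tag{2.7}$$

In case (G), Lemma 1.3 now gives $W\le2N+15\kappa(d_0+\omega N+4\ell/t)$. □

In the other two cases, a weak reduction of the linear residual is relatively more expensive, because of the term $\sqrt d$ in Lemma 1.3. The total cost is nevertheless well below the product of $h$ and the cost of a full solve.

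**Theorem 2.3.** *For either choice with $\omega=0$,*

$$W\le C\big[h+\sqrt\kappa\,(\sqrt h+\ell)\big]\ \text{ in case (S)},\qquad W\le C\big[h+\kappa(\sqrt h+\ell)\big]\ \text{ in case (L)}.$$

*Proof.* By Lemma 1.3, Theorem 2.2, and (2.7), it suffices to show that $\sum_{k\le N-2}\sqrt{g_k}\le C(\sqrt h+\ell)$. Since $g_k\le1-q_k+g_k^2/2$, we have $\sqrt{g_k}\le\sqrt{1-q_k}+g_k$. Hence we need only sum $\sqrt{1-q_k}$.

The short steps contribute at most $C\log(2+h)$. For a long step $k\le N-2$, (2.5) gives

$$\sqrt{1-q_k}\le\sqrt{a_k}\le Ca_k\big(1+\sqrt{h_{k-1}}\big)\le C\Big[g_{k-1}+g_k+2\big(\sqrt{h_{k-1}}-\sqrt{h_{k+1}}\big)\Big].$$

These terms sum to at most $C(\ell+\sqrt h)$. □

## 3. Choices for which the costs multiply.

We now show that the factor $\kappa$ multiplying $N$ in Theorem 2.2 cannot be removed when $\omega>0$ is fixed. By a *rule* we mean any deterministic prescription for the forcing terms and the backtracking factors. It may use $n,\lambda,\mu,\kappa,\epsilon$ and all values of $F$ and $F'$ obtained so far.

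In this section, constants depend only on $\eta_{\max}$, $\theta_{\min}$, and $\theta_{\max}$.

**Theorem 3.1.** *For each $\eta_{\max}\in(0,1)$, there are $c_*,C_*>0$ with the following property. Let $\kappa,h\ge C_*$, let $L\ge2$ be an integer, and let the solver be GMRES($m$) or LSQR. For every rule with $\eta_k\le\eta_{\max}$ for all $k$, there are a dimension $n$, an integer $K\ge c_*h$, and a smooth $F$ satisfying (1.1) and the inequality in (G), with the given $\kappa$ and $h$ and with $x_0=0$, such that for every $k<K$:*

1. *$f_{k+1}>f_0/2$;*
2. *step $k$ takes at least $\min\{L,\frac{\kappa}{48}\log(1/\eta_k)\}$ linear iterations;*
3. *$\|F(x_{k+1})-F(x_k)-F'(x_k)s_k\|\le C_*f_k/h$.*

The proof uses two devices from complexity theory [11]: matrices through which a Krylov method advances one coordinate at a time, and a function built in response to the algorithm. In §3.1 we construct Jacobians for which every acceptable linear solve is expensive and moves in a new direction. In §3.2 we make $F$ grow in that direction, so that backtracking discards nearly all of the step. In §3.3 we check that one strongly monotone function does all of this. Consequences are given in §3.4.

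### 3.1. The Jacobians.

Set

$$\beta\equiv\frac8{1-\eta_{\max}},\qquad \Gamma\equiv5\beta^2,\qquad \xi\equiv\frac1{2\Gamma},\qquad \nu\equiv\frac\kappa8,$$

and assume $\nu\ge\beta^2$. Let $\sigma\in(0,\xi/\Gamma]$, to be fixed in §3.3, and set $K\equiv\lfloor\xi/(\sigma\Gamma)\rfloor$.

Take an orthonormal basis consisting of vectors $e$, $p_k$, and $z_{k,j}$, for $0\le k<K$ and $1\le j\le L$. Write $x^e\equiv e^Tx$ and $x^{(k)}\equiv p_k^Tx$. Let $V_k$ be the span of $e$ and all $p_i$ and $z_{i,j}$ with $i<k$.

With $\delta_1=\beta$, $\delta_j=\sqrt\nu$ for $j\ge2$, and $z_{k,L+1}=0$, define $B$ by

$$Be=\beta e,\qquad Bp_k=p_k,\qquad Bz_{k,j}=(1+\delta_j^2)z_{k,j}-\delta_j\delta_{j+1}z_{k,j+1}.$$

Let $J_k$ agree with $B$ on the basis, except that

$$J_ke=2e+\beta p_k-\beta z_{k,1},\qquad J_kp_k=\beta^2p_k.$$

Then $\|B\|\le1+2\nu$, and $E_k\equiv J_k-B$ satisfies $\|E_k\|\le2\beta^2$.

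For $y=\sum_jy_jz_{k,j}$, we have

$$y^TBy-\|y\|^2=\sum_j(\delta_jy_j)^2-\sum_j(\delta_jy_j)(\delta_{j+1}y_{j+1})\ge\tfrac12\beta^2y_1^2.$$

Hence $v^TBv\ge\|v\|^2$ for all $v$. Also, with $y_1=z_{k,1}^Tv$,

$$v^TJ_kv-\|v\|^2\ge\tfrac12(v^e+\beta v^{(k)})^2+\tfrac12(v^e-\beta y_1)^2\ge0. \tag{3.1}$$

**Lemma 3.2.** *Let $k<K$, and let $R\in V_k$ satisfy $\|R\|\le1$ and $\|R-e\|\le\xi$. Let $0<\eta\le\eta_{\max}$, and suppose that the $j$th iterate $s$ of the solver for $J_ks=-R$ satisfies $\|R+J_ks\|\le\eta\|R\|$. Then:*

*(a) $s\in V_{k+1}$, $\|s\|\le2$, and $\|Bs\|\le\Gamma$;*

*(b) $s^e\le-2/\beta$ and $s^{(k)}\ge1/\beta^2$;*

*(c) for $i<k$, $s^{(i)}=-\rho_iR^{(i)}$ with $\rho_i\in[0,1]$;*

*(d) $j\ge\min\{L,\frac\nu6\log(1/\eta)\}$.*

*Proof.* Set $r=R+J_ks$. The space $V_{k+1}$ is invariant under $J_k$ and $J_k^T$. By (3.1), $\|s\|\le\|J_ks\|\le2$, so $\|Bs\|\le2+4\beta^2\le\Gamma$. This proves (a).

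Part (b) follows from the components of $r$ along $e$ and $p_k$:

$$2s^e=r^e-R^e\le\eta_{\max}-1+\xi\le-4/\beta,\qquad \beta^2s^{(k)}=r^{(k)}-\beta s^e\ge1.$$

For $i<k$, we have $J_kp_i=J_k^Tp_i=p_i$. Thus (c) follows from Lemma 1.2(b), applied to $J_k$ with $\mu=1$.

For (d), suppose $j\le L$. Let $U_i$ consist of the vectors orthogonal to all $z_{k,l}$ with $l>i$. Then $R\in U_0$, $J_kU_i\subset U_{i+1}$, and $J_k^TU_i\subset U_i$. Hence $s\in U_{j-1}$ for either solver. Set

$$v=e+\frac2\beta z_{k,1}+\frac{2(1+\beta^{-2})}{\sqrt\nu}\sum_{l=2}^j\Big(1+\frac1\nu\Big)^{l-2}z_{k,l}.$$

A check on the basis vectors shows that $v^TJ_k$ vanishes on $U_{j-1}$. Therefore $v^Tr=v^TR=R^e\ge1-\xi$. Moreover,

$$\|v\|^2\le1+4/\beta^2+3[\exp(2j/\nu)-1]\le(1+4/\beta^2)\exp(6j/\nu).$$

It follows that

$$\eta\ge\|r\|\ge(1-\xi)(1-2/\beta^2)\exp(-3j/\nu)\ge(1-4/\beta)\exp(-3j/\nu).$$

Since $1-4/\beta\ge\sqrt{\eta_{\max}}\ge\sqrt\eta$, we obtain (d). □

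### 3.2. The iterates.

Fix a smooth nondecreasing $\varphi$ that is $0$ on $(-\infty,1]$ and $1$ on $[1/\theta_{\max},\infty)$. Let $C_1$ be the maximum of the derivative of $w\varphi(w)$. Set $a\equiv6\beta^2\Gamma$ and, for a scalar or vector $y$,

$$H(y)\equiv\big(\sigma^2/\beta^4+\|y\|^2\big)^{1/2}-\sigma/\beta^2.$$

We now run the algorithm, supplying values of $F$ and $F'$ as they are requested. This determines the iterates and certain thresholds $b_k>0$. With $R_k\equiv e+Bx_k$, the inductive hypothesis is

$$x_k\in V_k,\qquad \|R_k\|\le1,\qquad \|R_k-e\|\le k\sigma\Gamma,\qquad 0\le x_k^{(i)}\le b_i\quad(i<k). \tag{3.2}$$

It holds for $x_0=0$.

Suppose that (3.2) holds for some $k<K$. Supply $F(x_k)=R_k$ and $F'(x_k)=J_k$. The rule chooses $\eta_k$, and the solver returns a step $s$ to which Lemma 3.2 applies. The trial points are $x_k+\alpha s$, beginning with $\alpha=1$. Since $R_k^{(i)}=x_k^{(i)}$, Lemma 3.2(c) gives

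$$0\le(x_k+\alpha s)^{(i)}\le b_i,\qquad i<k. \tag{3.3}$$

As long as $\alpha>\sigma$, supply the value

$$R_k+\alpha Bs+aH(\alpha s^{(k)})\,e+a^2C_1\alpha s^{(k)}p_k. \tag{3.4}$$

Here $\alpha s^{(k)}\ge\alpha/\beta^2>\sigma/\beta^2$, so $H(\alpha s^{(k)})\ge(\sqrt2-1)\alpha s^{(k)}\ge\alpha/(3\beta^2)$. Also $R_k^e\ge1/2$ and $R_k^{(k)}=0$. The inner product of (3.4) with $R_k$ is therefore at least

$$\|R_k\|^2-\alpha\Gamma+\frac{a\alpha}{6\beta^2}=\|R_k\|^2.$$

So (3.4) has norm at least $\|R_k\|$, and the trial point is rejected.

Let $\alpha_k\in(\theta_{\min}\sigma,\sigma]$ be the first $\alpha$ that does not exceed $\sigma$. At this point, supply the value $R_k+\alpha_kBs$. We have $R_k^TBs\le\beta s^e+\xi\Gamma\le-3/2$ and $\sigma\Gamma^2\le1$. Hence

$$\|R_k+\alpha_kBs\|^2\le\|R_k\|^2-2\alpha_k\le(1-\alpha_k)^2\|R_k\|^2.$$

Since $1-\hat\eta_k\le\alpha_k$, this point is accepted as $x_{k+1}$. Set

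$$b_k\equiv\alpha_ks^{(k)}\ge\theta_{\min}\sigma/\beta^2.$$

Then (3.2) holds for $k+1$.

### 3.3. The function.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|u\chi'(u)|\le1/(8\beta^2)$. Such a function exists because $\int_0^1du/u$ diverges. Set

$$\varrho\equiv\theta_{\min}(1-\theta_{\max})\sigma/\beta^2,\qquad \psi_k(w)\equiv w\varphi(w/b_k),\qquad \psi(x)\equiv\sum_{k<K}\psi_k(x^{(k)})p_k,$$

and define

$$F(x)\equiv e+Bx+\Psi(x)+\sum_{k<K}\chi\Big(\frac{\|x-x_k\|}\varrho\Big)E_k(x-x_k), \tag{3.5}$$

where $\Psi(x)\equiv aH(\psi(x))\,e+a^2C_1\psi(x)$.

*Proof of Theorem 3.1.* We first check that (3.5) has the values supplied in §3.2.

Each step decreases $x^e$ by at least $2\theta_{\min}\sigma/\beta>2\varrho$. The closed balls of radius $\varrho$ about $x_0,\dots,x_K$ are therefore disjoint.

A rejected point of step $k$ has $p_k$-component $\alpha s^{(k)}\ge b_k/\theta_{\max}$, whereas each of $x_0,\dots,x_K$ has $p_k$-component at most $b_k$. Its distance from each of these iterates is thus at least $(1-\theta_{\max})\alpha s^{(k)}>\varrho$, so the last sum in (3.5) vanishes there. By (3.3) and Lemma 3.2(a), $\psi=\alpha s^{(k)}p_k$ at this point. Hence $F$ equals (3.4).

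At each iterate, $\psi$ and $\psi'$ vanish by (3.2). So $F(x_k)=R_k$ for $k\le K$ and $F'(x_k)=J_k$ for $k<K$. Since the rule is deterministic, the algorithm applied to $F$ performs exactly the steps of §3.2.

Next we check monotonicity. We have $0\le\psi_k'\le C_1$ and $\|\nabla H\|\le1$. With $T\equiv\|\psi'(x)v\|$, it follows that

$$v^T\Psi'(x)v\ge-a|v^e|T+a^2T^2\ge-\tfrac14\|v\|^2.$$

The derivative of $F-\Psi$ is $B$ outside the balls. In the ball about $x_k$, $k<K$, it is $(1-\chi)B+\chi J_k$ plus a matrix of norm at most $\|E_k\|\sup|u\chi'(u)|\le1/4$. Both $B$ and $J_k$ have symmetric part at least $I$, so the inequality in (G) holds with $\mu=1/2$. Also, $\|F'(x)\|\le1+\kappa/4+C\le\kappa\mu$ for large $\kappa$.

It remains to bound the Lipschitz constant of $F'$. The Hessian of $H$ has norm at most $\beta^2/\sigma$. The matrix $\psi'$ is diagonal, so its Lipschitz constant is at most $\max_k\sup|\psi_k''|\le C/\min_kb_k$. The terms of the last sum in (3.5) have disjoint supports and second derivatives bounded by $C/\varrho$. Hence (1.1) holds with $\lambda=C_2/\sigma$, where $C_2$ is independent of $\sigma$, $K$, $L$, $\kappa$, and the rule.

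Take $\sigma=4C_2/h$, which is admissible for large $h$. Since $f_0=1$, we get $\lambda f_0/\mu^2=h$ and $K\ge c_*h$. Assertion 1 follows from $\|R_k-e\|\le\xi$, and assertion 2 is Lemma 3.2(d). Assertion 3 holds because the model error is $\|\alpha_kE_ks\|\le4\beta^2\sigma$. □

### 3.4. Consequences for particular choices.

**Corollary 3.3.** *Fix the parameters of the algorithm and of the choice, and a deterministic way of selecting $\theta$. For large $\kappa$ and $h$, the worst-case value of $W$ in case (G), over all dimensions, is*

1. *$\Omega(\kappa h)$ for a constant forcing term, for either choice of §2 with $\eta_{\max}<1$, and for Choice 2 with $\gamma<1$;*
2. *$\Omega(\kappa h\log h)$ for Choice 1 without its safeguard, capped or not, and for the choice $\eta_k=\min\{1/(k+2),f_k\}$ of Dembo and Steihaug [4];*
3. *$\Omega(\kappa h^2)$ for the choice $\eta_k=2^{-k-1}$ of Brown and Saad [2].*

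*Proof.* Apply Theorem 3.1 with $L\ge\kappa h$ and sum assertion 2 over $k<K$. For the unsafeguarded Choice 1, take $\eta_k=\zeta_k$, replacing a zero value by any positive number below $1/h$, and impose a cap. Assertion 3 gives $\zeta_k\le C_*/h$ for $1\le k<K$. For large $h$, the cap is therefore never active in these steps and may be removed. □

For fixed $\epsilon$, Theorem 2.2 shows that the order $\kappa h$ is exact for the choices of §2 with fixed $\omega>0$.

The term $\kappa\ell$ in (2.2) is needed already for linear problems, by a classical argument. Let $A$ be a single block of $B$ on vectors $z_1,\dots,z_L$, now with $\delta_1=1$, $\nu\ge1$, and $L$ large. Let $F(x)=z_1+Ax$ and $x_0=0$, so that we may take $\mu=1$ and $\kappa=1+2\nu$. After $W<L$ linear iterations in all, $x$ lies in the span of $z_1,\dots,z_W$. The vector

$$v=z_1+\frac2{\sqrt\nu}\sum_{l=2}^{W+1}\Big(1+\frac1\nu\Big)^{l-2}z_l$$

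satisfies $v^TF(x)=1$ and $\|v\|\le\exp(2W/\nu)$. Termination thus requires $W\ge\nu\ell/2$. Consequently, when $\kappa\ge3$ and $h\le\kappa\ell$, no forcing terms improve on (2.2) by more than a constant factor.

## 4. Conclusions.

On strongly monotone problems, the safeguarded Choice 1 and Choice 2 with $\gamma=1$, both uncapped, give Newton–GMRES the step bound of the damped exact Newton method. Their total linear work is of the order of one worst-case linear solve, plus a bounded number of iterations per step. For fixed $\epsilon$, every deterministic choice bounded away from one is worse in the worst case by a factor of order at least $\min\{\kappa,h\}$.

The features responsible for this are not the ones favored by local analysis. In [5], q-quadratic convergence of Choice 2 is proved only for $\gamma<1$, yet the additive bound holds only for $\gamma=1$. The safeguard for Choice 1 was introduced as a practical precaution, yet without it the worst case is worse than that of a constant forcing term. A cap does not affect the order of the bound as long as $1-\eta_{\max}=O(1/\kappa)$ and $\eta_{\max}\ge1/2$.

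These are worst-case results. The constant $c_*$ is very small, and nothing here contradicts the good performance of $\gamma=.9$ in the experiments of [5]. The upper bounds do not cover GMRES on indefinite Jacobians. Our comparison is also among forcing terms for Algorithm INB only. In case (G), the extragradient method needs just $O(\kappa\ell)$ evaluations of $F$, although it does not have the fast local convergence of Newton's method. We have not determined whether the term $h$ in (2.2) is sharp for $h\gg\kappa\ell$, or whether Theorem 3.1 has an analogue for symmetric Jacobians.
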